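# One-sided one-bit matrix completion with well-spread tracks: four ratings per user are necessary and sufficient

Claude

*Autonomous unpublished manuscript*

**Résumé.** Nous observons les notes binaires de $m_1$ utilisateurs sur $m_2$ morceaux, dans un modèle de rang fixé à facteurs bornés. Les morceaux, en nombre au moins polylogarithmique en $m_1$, sont tirés selon une même loi minorée, et leurs facteurs remplissent un corps convexe. Les facteurs des utilisateurs sont non dégénérés. Avec quatre notes par utilisateur, nous estimons en temps polynomial tous les facteurs des morceaux, à une transformation affine près, à la vitesse optimale $\sqrt{m_2/m_1}$ aux logarithmes près. Le lien est logistique, ou bien, si le rang vaut au moins deux et si les utilisateurs sont en position générale, analytique, croissant, inconnu et propre à chacun. Avec trois notes, aucun estimateur n'est uniformément consistant.

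**Mots-clés.** Complétion de matrice, observations binaires, paramètres incidents, vitesse minimax.

**Abstract.** We observe binary ratings of $m_2$ tracks by $m_1$ users, in a model of fixed rank with bounded factors. The tracks, whose number is at least polylogarithmic in $m_1$, are drawn from a common distribution that is bounded below, and their factors fill a convex body. The user factors are nondegenerate but otherwise arbitrary. From four ratings per user we estimate every track factor in polynomial time, up to a common affine map. The error is $\sqrt{m_2/m_1}$ up to logarithms, which is optimal even if the user factors are known. The result holds for the logistic link. If the rank is at least two and the users are in general position, it also holds when each user has an unknown increasing analytic link of their own. In both settings, no estimator based on three ratings per user is uniformly consistent.

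**Keywords.** Matrix completion, binary observations, incidental parameters, minimax rate.

## 1 Introduction

A music service typically has many more listeners than tracks, and most listeners press "like" or "dislike" only a few times. A handful of bits cannot reveal one person's taste. The service may still hope to learn the latent features of its tracks, since each track is rated often. Once these are known, predicting the taste of an active user is a low-dimensional regression. How many ratings must each user give for the track features to be learnable?

One-bit matrix completion was introduced by Davenport *et al.* [9] and studied under a max-norm constraint in [4]. Salmon, Lafond, Klopp and Moulines [13] (see also [11]) obtained a Kullback-Leibler bound with leading term $r\max(m_1,m_2)\log(m_1+m_2)/n$, for rank $r$ and $n$ observations. Such a bound is informative only if the number of ratings per user grows. The same holds for analyses that estimate both sets of factors [7, 8, 10].

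When this number is bounded, every user brings unknowns that are never learned. This is the incidental parameter problem of Neyman and Scott [12]. For real-valued ratings it has a simple solution: the product of two ratings by one user is unbiased for an entry of a low-rank matrix. Cao, Liang and Valiant [5] used this to recover the track factors from two ratings per user; see also [18]. Theirs is the closest earlier result. A nonlinear link defeats the argument, because the matrix of mean ratings no longer has low rank. Conditional likelihood removes the user parameters in the Rasch model [2], where users differ only by an offset, but that device is special to the logistic link [6]. For general factor models we know of no consistent method that uses boundedly many ratings per user and needs no model of the user population.

We give such a method for fixed rank, when all users draw tracks from the same distribution and the track factors fill a convex body. It uses four ratings per user and attains, up to logarithms, the rate available when the users are known. It covers the logistic link with any nondegenerate user population. In rank at least two, with users in general position, it also adapts to unknown increasing analytic links that vary from user to user. We prove that three ratings fail in both settings. We also prove that, with no condition on the spread of the tracks, no fixed number of ratings suffices. Our constants and logarithmic exponents are large, and we have not optimized them.

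The method has two stages. Pairs of ratings locate each track accurately, but in coordinates distorted by an unknown analytic map. This map solves a linear differential equation whose coefficients are determined by quadruples of ratings, and integrating the equation removes the distortion.

Several ingredients are borrowed. Multiplying conditionally independent observations is standard in the method of moments [1]. The use of local statistics to undo a nonlinear distortion appears in [14]. That enough families of parallel hyperplanes determine an affine structure is classical in web geometry [3]. Lemma 2 adapts the norming-set argument for local polynomial reproduction [16].

### 1.1 Notations

For vectors, $|\cdot|$ is the Euclidean norm, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are the usual norms, and $(e_a)$ is the canonical basis. We write $B(x,t)$ for a closed ball and set $|x\wedge y|^2:=|x|^2|y|^2-\langle x,y\rangle^2$. The nuclear, Frobenius and operator norms of a matrix are $\|\cdot\|_{\sigma,1}$, $\|\cdot\|_{\sigma,2}$ and $\|\cdot\|$. The Jacobian of a map $Z$ is $DZ$, and $\partial^\beta$ is a partial derivative of order $|\beta|$.

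We denote by $\mathcal G$ the space of tuples $\Gamma=(\Gamma_1,\dots,\Gamma_r)$ of $r\times r$ matrices such that $\Gamma_be_a=\Gamma_ae_b$ for all $a,b$. Throughout, $m_1\ge2$ and

$$L:=\lceil\log_2m_1\rceil,\qquad h:=L^{-5/2},\qquad \varepsilon:=\sqrt{m_2L/m_1}.$$

### 1.2 Model Specification

The parameter matrix is $X^*_{k,l}=\langle u_k,v_l\rangle$, with deterministic unknown vectors $u_k,v_l\in\mathbb R^r$. User $k$ rates $N$ tracks $J_{k,1},\dots,J_{k,N}$, drawn with replacement from an unknown distribution $q$ on $[m_2]$. The ratings $Y_{k,i}\in\{-1,1\}$ satisfy

$$\mathbb P(Y_{k,i}=1\mid J_{k,i}=l)=f_k(X^*_{k,l}),$$

and all the pairs $(J_{k,i},Y_{k,i})$ are independent. The mean response of user $k$ is $F_k(v):=2f_k(\langle u_k,v\rangle)-1$. We fix constants $\gamma,\mu\ge1$ and $\kappa\in(0,1)$.

**Assumption 1.** We have $|u_k|\le\gamma$ and $|v_l|\le1$. Each link $f_k$ maps $[-\gamma,\gamma]$ into $[0,1]$ and satisfies $f_k'\ge\kappa$ there. It extends holomorphically, with modulus at most $1/\kappa$, to the complex $\kappa$-neighbourhood of this interval.

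Logistic and probit links with bounded user-specific offsets satisfy this assumption. An invertible affine change of the $v_l$ can be absorbed by the $u_k$ and the offsets. We therefore measure the error of $\hat V=(\hat v_l)_l\in(\mathbb R^r)^{m_2}$ by

$$\operatorname{err}(\hat V,V):=\min_{T:\mathbb R^r\to\mathbb R^r\text{ affine}}\ \max_l|T(\hat v_l)-v_l|.$$

The estimator uses $N=4$ and two small rational constants $\tau,\rho$, chosen in the proof as functions of $(r,\gamma,\mu,\kappa)$. It returns $0$ if any step cannot be carried out.

*Step 0: splitting.* Assign the users independently and uniformly to groups $0,1,2,3$. Write $\mathbb A_1,\mathbb A_2,\mathbb A_3$ for averages over the users $k$ of groups $1,2,3$. Let $\hat q$ be the empirical distribution of $J_{k,1}$ in group $0$. For the other users put

$$\xi_{k,i}:=Y_{k,i}\,e_{J_{k,i}}/\hat q_{J_{k,i}}\in\mathbb R^{m_2}.$$

*Step 1: distorted coordinates.* Among matrices with nuclear norm at most $m_2$, let $\tilde G$ be closest in operator norm to $\mathbb A_1[\xi_{k,1}\xi_{k,2}^\top]$. Let $\hat\Phi_j$ be row $j$ of $\tilde G/\sqrt{m_2}$, and let $S(j):=\{l:|\hat\Phi_l-\hat\Phi_j|\le\tau^2\}$. Find a *frame*, meaning tracks $j_0,\dots,j_r$ such that:

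- each set $S_a:=S(j_a)$ has at least $\tau^{3r}m_2$ elements;
- the matrix with columns $(\hat\Phi_{j_a}-\hat\Phi_{j_0})/\tau$, $1\le a\le r$, has all $r$ singular values in $[1/2,2]$.

Put

$$\alpha^a:=\frac1\tau\Big(\frac{\mathbf 1_{S_a}}{\#S_a}-\frac{\mathbf 1_{S_0}}{\#S_0}\Big),\qquad \hat z_l:=\Big(\mathbb A_2\big[(\xi_{k,1})_l\,\langle\alpha^a,\xi_{k,2}\rangle\big]\Big)_{1\le a\le r}.$$

*Step 2: derivatives.* For $x\in\Omega:=\bigcup_lB(\hat z_l,h)$ and $|\beta|\le2$, let $w^{x,\beta}$ minimize $\|w\|_1+m_2L^{-3r}\|w\|_\infty$ subject to

$$w_l=0\ \text{ if }|\hat z_l-x|>\rho/4,\qquad \sum_lw_lP(\hat z_l)=\partial^\beta P(x)\ \text{ for all polynomials }P\text{ of degree}\le L.\tag{1}$$

*Step 3: the differential equation.* In the next two displays, $H_k$ and its derivatives are formal symbols. In the proof, $H_k$ will be $F_k$ written in the distorted coordinates. For logistic links, consider the linear system

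$$\Gamma_b^\top\,\mathbb A_3\big[(1-H_k^2)\nabla H_k\nabla H_k^\top\big]=\mathbb A_3\Big[\big((1-H_k^2)\,\partial_b\nabla H_k+2H_k\,\partial_bH_k\,\nabla H_k\big)\nabla H_k^\top\Big],\quad b\le r.\tag{2a}$$

For unknown links, consider instead the normal equations of

$$\min_{\Gamma\in\mathcal G}\ \sum_{b\le r}\mathbb A_3\big|(\partial_b\nabla H_k-\Gamma_b^\top\nabla H_k)\wedge\nabla H_k\big|^2.\tag{2b}$$

In both cases the coefficients are fixed linear combinations of averaged monomials of degree $d\le4$. Make the substitution

$$\mathbb A_3\prod_{i=1}^d\partial^{\beta_i}H_k\quad\longrightarrow\quad\mathbb A_3\prod_{i=1}^d\langle w^{x,\beta_i},\xi_{k,i}\rangle,\tag{3}$$

and call the solution of the resulting system $\hat\Gamma(x)$.

*Step 4: integration.* Join $\hat z_j$ and $\hat z_l$ by a segment whenever their distance is at most $h$. For each $l$, take a path of least total length from $\hat z_1$ to $\hat z_l$ in this graph. Cut each of its segments into $m_1$ equal parts, obtaining points $x_0=\hat z_1,\dots,x_M=\hat z_l$. With $\Delta_t:=x_{t+1}-x_t$, start from $y_0=0$, $D_0=I$ and compute

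$$y_{t+1}=y_t+D_t\Delta_t,\qquad D_{t+1}=D_t\Big(I+\sum_b(\Delta_t)_b\,\hat\Gamma_b(x_t)\Big).\tag{4}$$

The output is $\hat v_l:=y_M$. Steps 2 and 3 are run only at the points $x_t$.

## 2 Main results

We give one upper bound and then the corresponding lower bounds. They require conditions on the sampling, on the tracks and on the users.

**Assumption 2.** For all $l$, $q_l\ge1/(\mu m_2)$.

**Assumption 3.** We have $m_2\ge L^{12r+24}$. There is a compact convex set $K\subset B(0,1)$ that contains all the $v_l$ and a ball $B(v^\circ,\kappa)$. For every $v\in K$ and $t\in[L^{-3},1]$, at least $\kappa t^rm_2$ of the $v_l$ lie in $B(v,t)$.

By Chernoff's bound and a net argument, the counting condition holds with high probability, for a suitable $\kappa$, when the $v_l$ are i.i.d. with a density bounded below on $K$. The estimator does not know $K$.

**Assumption 4.** We have $m_1^{-1}\sum_ku_ku_k^\top\succeq\kappa I$, and one of the following holds.

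(a) *Logistic links:* $f_k(x)=1/(1+e^{-x-\theta_k})$, with unknown offsets $\theta_k$.

(b) *General position:* $r\ge2$, and $m_1^{-1}\sum_k|Au_k\wedge u_k|^2\ge\kappa\|A\|_{\sigma,2}^2$ for every matrix $A$ of trace zero.

Condition (b) says, quantitatively, that only multiples of the identity have all the nonzero $u_k$ as eigenvectors. For example, it holds for some $\kappa$ if there are $r+1$ user types with positive shares of the population, any $r$ of which are linearly independent. It adds no restriction on the links.

**Theorem 1.** *Let $N=4$ and suppose that Assumptions 1–4 hold. Use (2a) in case (a) and (2b) in case (b). Then, with probability at least $1-1/m_1$,*

$$\operatorname{err}(\hat V,V)\le C\,(\log m_1)^{9/2}\sqrt{\frac{m_2}{m_1}},$$

*where $C$ depends only on $(r,\gamma,\mu,\kappa)$. For fixed values of these parameters, $\hat V$ is computable in time polynomial in $m_1+m_2$.*

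In particular, every row of $X^*$ lies within $\gamma\operatorname{err}(\hat V,V)$, entry by entry, of the space spanned by the constant vector and the $r$ coordinates of $\hat V$. The theorem does not estimate the individual $u_k$.

Theorem 1 also applies to the model of [13] when the $n$ entries are drawn from a product distribution. Condition on the row indices, cut each user's ratings into blocks of four, and treat each block as a user. If $n\ge6m_1$ there are at least $n/8$ blocks. Provided the assumptions hold for the blocks, the error is $\sqrt{m_2/n}$ up to logarithms. Non-product sampling is not covered.

**Theorem 2.** *Fix $r\ge1$ and take $\gamma=\mu=1$. Choose case (a), or case (b) if $r\ge2$. There are $\kappa,c>0$, depending only on $r$, such that the following holds for all large $m_1$ and all $m_2\ge L^{12r+24}$. For every estimator there is a model satisfying Assumptions 1–4, in the chosen case, under which with probability at least $1/3$:*

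*(i) if $N=3$, then $\operatorname{err}(\hat V,V)\ge c$;*

*(ii) if $N=4$, then $\operatorname{err}(\hat V,V)\ge c\min(1,\sqrt{m_2/m_1})$, even if the estimator is given all the $u_k$ and $f_k$.*

Finally, Assumption 3 cannot simply be removed.

**Theorem 3.** *Let $r=\gamma=\mu=1$, and let $\kappa$ be a small enough absolute constant. For every $N$ there is $c_N>0$ such that the following holds for all large $m_1$ and all $m_2\ge3$. Every estimator has $\operatorname{err}(\hat V,V)\ge c_N$, with probability at least $1/3$, under some model satisfying Assumptions 1, 2 and 4(a).*

## 3 Proofs

We use two published inequalities.

*Bernstein's inequality* [15]. Let $M_1,\dots,M_n$ be independent $m\times m$ random matrices with $\|M_k\|\le B$ and $\|\mathbb EM_kM_k^\top\|,\|\mathbb EM_k^\top M_k\|\le\sigma^2$. With probability at least $1-2me^{-t}$, their average differs from its mean, in operator norm, by at most an absolute constant times $\sigma\sqrt{t/n}+Bt/n$. We always take $t$ to be a large multiple of $L$.

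*Markov's inequality on convex bodies* [17]. If a convex body contains a ball of radius $a$, then every polynomial $P$ of degree at most $L$ satisfies $\max|\nabla P|\le2L^2a^{-1}\max|P|$ on that body.

### 3.1 Proof of Theorem 1

The constants $c,C$ and those in $O(\cdot)$ depend only on $(r,\gamma,\mu,\kappa)$. Put $\delta:=L^4\varepsilon$. We must show that $\operatorname{err}(\hat V,V)\le C\delta$. Taking $T=0$ shows that the error never exceeds $1$, so we may assume that $\delta$ is below a small constant, chosen last. Then $m_2\le m_1$, and $m_1$ and $L$ are as large as needed.

By Assumption 1 and Cauchy's estimates, there is a constant $\rho_0>0$ such that each $F_k$ is holomorphic on the complex $\rho_0$-neighbourhood of $K$, and is bounded there together with its first two derivatives. Moreover, on the real convex set $K^+:=K+B(0,\rho_0)$,

$$\nabla F_k(v)=\lambda_k(v)\,u_k\qquad\text{with }c\le\lambda_k(v)\le C.\tag{5}$$

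Apply Hoeffding's inequality to the monomials of degree at most four in $u_k$. With probability at least $1-Ce^{-cm_1}$, each group has at least $m_1/8$ users and satisfies Assumption 4 with $\kappa/2$ in place of $\kappa$. Bernstein's inequality for $\mathbf 1\{J_{k,1}=l\}/q_l$ gives $\max_l|q_l/\hat q_l-1|\le C\varepsilon$ with probability at least $1-m_1^{-2}$.

Condition on the split and on group $0$, and assume that these events hold. The $\xi_{k,i}$ are then independent, and for every fixed $w$,

$$\mathbb E(\xi_{k,i})_l=F_k(v_l)+O(\varepsilon),\qquad|\langle w,\xi_{k,i}\rangle|\le Cm_2\|w\|_\infty,\qquad\mathbb E\langle w,\xi_{k,i}\rangle^2\le Cm_2|w|^2.\tag{6}$$

Each later group is analysed conditionally on the earlier ones.

**Lemma 1.** *For suitable constants $\tau$ and $\rho$, with probability at least $1-2m_1^{-2}$, Step 1 succeeds and there is a map $Z:K^+\to\mathbb R^r$ with the following properties.*

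1. *We have $c|v-v'|\le|Z(v)-Z(v')|\le C|v-v'|$ on $K^+$.*
2. *For each $v\in K$, the inverse $\Theta:=Z^{-1}$ is defined on $B(Z(v),\rho)$. Both $\Theta$ and the functions $H_k:=F_k\circ\Theta$ extend holomorphically to the complex ball with the same centre and radius, where they are bounded by $C$.*
3. *We have $\max_l|\hat z_l-Z(v_l)|\le C\varepsilon$.*

*Proof.* Until $\tau$ is fixed, the constants do not depend on it, and $\delta$ is taken small in terms of $\tau$.

*A rough embedding.* Let $G_{j,l}:=\mathbb A_1[F_k(v_j)F_k(v_l)]$. This matrix is positive semidefinite with trace at most $m_2$. By (6), Bernstein's inequality applies to $\xi_{k,1}\xi_{k,2}^\top$ with $B=Cm_2^2$ and $\sigma^2=Cm_2^3$, and the bias is $O(\varepsilon)$ in each entry. Hence $\|\tilde G-G\|\le Cm_2\varepsilon$ with probability at least $1-m_1^{-2}$, and then

$$\|\tilde G-G\|_{\sigma,2}^2\le\|\tilde G-G\|\,\|\tilde G-G\|_{\sigma,1}\le Cm_2^2\varepsilon.$$

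Define $\Phi(v):=m_2^{-1/2}(\mathbb A_1[F_k(v)F_k(v_l)])_l$. Call track $j$ *good* if $|\hat\Phi_j-\Phi(v_j)|\le\varepsilon^{1/4}$. By the last display, at most $C\sqrt\varepsilon\,m_2$ tracks are not good.

The first two derivatives of $\Phi$ are bounded by $C$. We claim that

$$|\Phi(v)-\Phi(v')|\ge c|v-v'|\qquad(v,v'\in K).\tag{7}$$

For $v\ne v'$, let $e:=(v-v')/|v-v'|$ and

$$R(y):=\mathbb A_1\big[(F_k(v)-F_k(v'))F_k(y)\big]/|v-v'|.$$

By (5), $R$ is $C$-Lipschitz on $K$, and $\langle\nabla R,e\rangle\ge c\,\mathbb A_1\langle u_k,e\rangle^2\ge c$. So $|R|\ge c$ at one of the points $v^\circ\pm\kappa e$. By Assumption 3, $|R(v_l)|\ge c/2$ for a constant fraction of the tracks. This proves (7).

*A frame exists.* By (7), there are $d_1,\dots,d_r$ of norm at most $C$ such that the vectors $D\Phi(v^\circ)d_a$ are orthonormal. Put $d_0=0$. For small $\tau$, the points $v^\circ+\tau d_a$ lie in $K$, and Assumption 3 gives a good track $j_a$ within $\tau^2$ of each. Then

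$$\hat\Phi_{j_a}=\Phi(v^\circ)+\tau D\Phi(v^\circ)d_a+O(\tau^2),$$

which gives the condition on singular values. Also, $S(j_a)$ contains every good track within $c\tau^2$ of $v_{j_a}$. It therefore has at least $(c\tau^{2r}-C\sqrt\varepsilon)m_2\ge\tau^{3r}m_2$ elements.

*Every frame works.* In any frame, all but a fraction $\tau^2$ of each $S_a$ is good. Let $p_a$ be the factor of one good track in $S_a$. Then $\hat\Phi_{j_a}=\Phi(p_a)+O(\tau^2)$. By (7), all good tracks of $S_a$ lie within $C\tau^2$ of $p_a$, and $|p_a-p_0|\le C\tau$.

Let $W$ have columns $(p_a-p_0)/\tau$, so that $\|W\|\le C$. The matrix $D\Phi(p_0)W$ is within $O(\tau)$ of the frame matrix. Its least singular value is thus at least $1/4$, and so $\|W^{-1}\|\le C$. For every user, Taylor's formula gives

$$\psi_k:=\Big(\sum_l\alpha^a_lF_k(v_l)\Big)_{1\le a\le r}=W^\top\nabla F_k(p_0)+O(\tau).$$

Define $Z(v):=\mathbb A_2[\psi_kF_k(v)]$. On $K^+$,

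$$(W^\top)^{-1}DZ(v)=\mathbb A_2\big[\lambda_k(p_0)\lambda_k(v)\,u_ku_k^\top\big]+O(\tau).$$

Fix $\tau$ so small that the symmetric part of this matrix is at least $cI$. Integrating along segments gives property 1. We also get $\|DZ^{-1}\|\le C$.

For $v\in K$, consider the map $y\mapsto y-DZ(v)^{-1}(Z(y)-x)$. If $x$ is a complex point within a small constant $\rho$ of $Z(v)$, this map is a contraction of a small complex ball around $v$, whose radius is a constant less than $\rho_0$. Its fixed point is holomorphic in $x$. When $x$ is real, the fixed point is real and lies in $K^+$, so it equals $Z^{-1}(x)$. This gives property 2.

Finally, $\|\alpha^a\|_1\le C$ and $\|\alpha^a\|_\infty\le C/m_2$. By (6), $\hat z_l$ has mean $Z(v_l)+O(\varepsilon)$. Its summands are bounded by $Cm_2$ and have second moment at most $Cm_2$. Bernstein's inequality and a union bound give property 3. ∎

From now on we work on the event of Lemma 1. Since $\varepsilon\le L^{-4}$, every $x\in\Omega$ is within $2h\le\rho/4$ of $Z(K)$. By Cauchy's estimates, $\Theta$ and the $H_k$ have derivatives up to order three bounded by $C$ on $\Omega$. The matrix $(D\Theta)^{-1}$ is bounded there too.

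**Lemma 2.** *For $x\in\Omega$ and $|\beta|\le2$, the constraints (1) are feasible, and $w=w^{x,\beta}$ satisfies*

$$\|w\|_1\le CL^4,\qquad\|w\|_\infty\le CL^{4+3r}/m_2,\qquad\sum_lw_lF_k(v_l)=\partial^\beta H_k(x)+O(\delta)\ \text{ for all }k.$$

*Proof.* Choose $v\in K$ with $|x-Z(v)|\le2h$. For a small constant $t_0$, consider the convex set

$$\mathcal C:=\big\{Z(v)+t\big(DZ(v)(v^\circ-v)+y\big):\ 0\le t\le t_0,\ |y|\le t_0\big\}\subset B(Z(v),\rho/8).$$

By Taylor's formula, $\Theta$ sends the point with parameters $(t,y)$ to $(1-t)v+t(v^\circ+O(t_0))$. This lies in $K$ if $t_0$ is small, so $\mathcal C\subset Z(K)$. The convex body $\mathcal C^+:=\mathcal C+B(0,2h)$ contains $x$ and a ball of radius $t_0^2$.

For $z\in\mathcal C$, let $\bar P(z)$ be the average of $P(\hat z_l)$ over the tracks with $|v_l-\Theta(z)|\le L^{-3}$. There are at least $\kappa L^{-3r}m_2$ such tracks. Each satisfies $|\hat z_l-z|\le CL^{-3}\le h$, and hence $|\hat z_l-x|\le\rho/4$.

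Let $P$ have degree at most $L$. A point where $|P|$ attains its maximum on $\mathcal C^+$ is within $2h$ of some $z\in\mathcal C$. Markov's inequality on $\mathcal C^+$ gives

$$|\bar P(z)|\ge(1-ChL^2)\max_{\mathcal C^+}|P|\ge\tfrac12\max_{\mathcal C^+}|P|.$$

At most two further applications give $|\partial^\beta P(x)|\le CL^4\max_{z\in\mathcal C}|\bar P(z)|$.

There are finitely many distinct functionals $P\mapsto\bar P(z)$. By the Hahn-Banach theorem, $P\mapsto\partial^\beta P(x)$ is a linear combination of them whose coefficients have absolute sum at most $CL^4$. Expanding the averages gives a feasible vector with objective value at most $CL^4$. This proves both norm bounds for the minimizer.

Now let $P$ be the Taylor polynomial of degree $L$ of $H_k$ at $x$. For $|y-x|\le\rho/4$, the function $\zeta\mapsto H_k(x+\zeta(y-x))$ is holomorphic and bounded by $C$ on $|\zeta|<3$. Hence $|H_k(y)-P(y)|\le C3^{-L}\le C\varepsilon$. For $l$ in the support of $w$ we obtain

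$$F_k(v_l)=H_k(Z(v_l))=H_k(\hat z_l)+O(\varepsilon)=P(\hat z_l)+O(\varepsilon).$$

Multiply by $w_l$, sum over $l$, and use (1). ∎

Define $\Gamma_b:=(D\Theta)^{-1}\partial_bD\Theta$, so that

$$\partial_bD\Theta=D\Theta\,\Gamma_b.\tag{8}$$

These matrices are bounded on $\Omega$. Since mixed derivatives commute, $\Gamma(x)\in\mathcal G$.

**Lemma 3.** *Let $x\in\Omega$ be determined by groups $0,1,2$. With conditional probability at least $1-m_1^{-5}$, we have $\max_b\|\hat\Gamma_b(x)-\Gamma_b(x)\|\le C\delta$.*

*Proof.* Write $g_k:=2f_k-1$, so that $H_k=g_k(\langle u_k,\Theta\rangle)$ and $\nabla H_k=g_k'\,D\Theta^\top u_k$. Differentiating and using (8) gives, for every user,

$$\partial_b\nabla H_k-\Gamma_b^\top\nabla H_k=\frac{g_k''}{(g_k')^2}\,\partial_bH_k\,\nabla H_k.\tag{9}$$

We first show that, with the true functions $H_k$ evaluated at $x$, the system of Step 3 has solution $\Gamma(x)$ and an inverse bounded by $C$.

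*Case (a).* Here $g_k'=(1-g_k^2)/2$, so $g_k''/(g_k')^2=-2H_k/(1-H_k^2)$. Multiplying (9) on the right by $(1-H_k^2)\nabla H_k^\top$ and averaging gives (2a). Since $1-H_k^2=2g_k'\ge c$, the matrix of the system satisfies

$$\mathbb A_3\big[(1-H_k^2)\nabla H_k\nabla H_k^\top\big]\succeq c\,D\Theta^\top\mathbb A_3[u_ku_k^\top]\,D\Theta\succeq cI.$$

*Case (b).* The right side of (9) is parallel to $\nabla H_k$, so the objective $\mathcal Q$ of (2b) vanishes at $\Gamma(x)$. Let $E\in\mathcal G$ and write $E_b=E_b^0+\nu_bI$, with $E_b^0$ of trace zero. Put $\Lambda:=D\Theta(x)^\top$. We have $|\Lambda y\wedge\Lambda y'|\ge c|y\wedge y'|$ for all $y,y'$. Assumption 4(b) therefore gives

$$\mathcal Q(\Gamma+E)=\sum_b\mathbb A_3\big|(E_b^0)^\top\nabla H_k\wedge\nabla H_k\big|^2\ge c\sum_b\mathbb A_3\big|\Lambda^{-1}(E_b^0)^\top\Lambda u_k\wedge u_k\big|^2\ge c\sum_b\|E_b^0\|_{\sigma,2}^2.$$

Since $r\ge2$, for each $b$ we may choose $a\ne b$. The relation $E_be_a=E_ae_b$ reads

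$$\nu_be_a-\nu_ae_b=E_a^0e_b-E_b^0e_a,$$

so $|\nu_b|\le\|E_a^0\|+\|E_b^0\|$. Thus $\mathcal Q(\Gamma+E)\ge c\sum_b\|E_b\|_{\sigma,2}^2$. The matrix of the normal equations is therefore at least $cI$ on $\mathcal G$.

*Estimating the coefficients.* By (6) and Lemma 2, each factor $\langle w^{x,\beta},\xi_{k,i}\rangle$ in (3) has mean $\partial^\beta H_k(x)+O(\delta)$. It is bounded by $CL^{4+3r}$, and its second moment is at most $Cm_2\|w\|_1\|w\|_\infty\le CL^{8+3r}$.

The factors of a product use different ratings, so they are independent. Each substitution (3) therefore has bias $O(\delta)$. By Bernstein's inequality, with the stated probability, all the fluctuations are at most

$$C\Big(L^{16+6r}\sqrt{L/m_1}+L^{17+12r}/m_1\Big)\le C\delta,$$

where we used $m_2\ge L^{12r+24}$. Perturbing by $O(\delta)$ a linear system with bounded solution and bounded inverse changes its solution by $O(\delta)$. ∎

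*End of the proof.* We first check that the paths of Step 4 exist and have length at most $C$. Cut $[v_1,v_l]$ into $2L^3$ equal parts, and choose a track within $L^{-3}$ of each interior cut point. Consecutive tracks in this chain have $\hat z$-distance at most $CL^{-3}\le h$. They thus form a path of length at most $C$.

All the paths together use at most $m_1^3$ points. These lie in $\Omega$ and are determined by groups $0,1,2$. So Lemma 3 holds at all of them with probability at least $1-m_1^{-2}$.

Let $A:=D\Theta(\hat z_1)$, and put

$$y(x):=A^{-1}\big(\Theta(x)-\Theta(\hat z_1)\big),\qquad D(x):=A^{-1}D\Theta(x).$$

By (8) and Taylor's formula, the values $y(x_t),D(x_t)$ satisfy (4) with $\Gamma$ in place of $\hat\Gamma$, up to errors $O(|\Delta_t|^2)$. Also $|\Delta_t|\le1/m_1\le\delta$. The error $\eta_t:=|y_t-y(x_t)|+\|D_t-D(x_t)\|$ therefore satisfies

$$\eta_0=0,\qquad\eta_{t+1}\le(1+C|\Delta_t|)\,\eta_t+C\delta|\Delta_t|.$$

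Since $\sum_t|\Delta_t|\le C$, we get $\eta_M\le C\delta$. Hence, for every $l$,

$$A\hat v_l+\Theta(\hat z_1)=\Theta(\hat z_l)+O(\delta)=v_l+O(\delta).$$

The affine map on the left does not depend on $l$, which proves the bound. The failure probabilities sum to at most $1/m_1$.

As for computation, $\tilde G$ is obtained by soft-thresholding singular values, and accuracy $O(m_2\varepsilon)$ in operator norm suffices. A frame is found among $m_2^{r+1}$ tuples. The rest consists of shortest paths and polynomially many linear programs and linear systems, each of polynomial size with rational data. ∎

### 3.2 Proof of Theorem 2

Put $s:=1/(4\sqrt r)$ and $Q:=[-s,s]^r$. For two families $V,V'$ in the unit ball, let

$$\operatorname{gap}(V,V'):=\min_{\ell:\mathbb R^r\to\mathbb R\text{ affine}}\ \max_l|(v'_l)_1-\ell(v_l)|.$$

**Lemma 4.** *If $V$ contains the corners of $Q$, then every $\hat V$ satisfies*

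$$\eta:=\max\big(\operatorname{err}(\hat V,V),\operatorname{err}(\hat V,V')\big)\ge\tfrac s8\operatorname{gap}(V,V').$$

*Proof.* The gap is at most $1$, so assume $\eta\le s/8$. The vectors $(\ell(\hat v_l))_l$, with $\ell$ affine, form a space of dimension at most $r+1$. It contains the constant vector, $\eta$-approximations of the $r$ coordinates of $V$, and an $\eta$-approximation of the first coordinate of $V'$. These $r+2$ vectors are linearly dependent. So there is a unit vector $(a_0,a,a')\in\mathbb R\times\mathbb R^r\times\mathbb R$ with

$$|a_0+\langle a,v_l\rangle+a'(v'_l)_1|\le2\eta\qquad\text{for all }l.$$

At a suitable corner this gives $s\sqrt{1-a'^2}\le2\eta+|a'|$, which forces $|a'|\ge s/4$. Divide the display by $|a'|$. ∎

We use Lemma 4 as follows. Take $q$ uniform and draw the users $(u_k,f_k)$ independently from a prior. Suppose that two models, with tracks $V$ and $V'$, give data laws within $1/10$ in total variation. Then, in one of them, any given estimator has error at least $\frac s8\operatorname{gap}(V,V')$ with probability at least $0.45$. For each prior below, Assumption 4 holds with probability tending to one if $\kappa$ is small. So some fixed population satisfying it has failure probability at least $1/3$.

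Let $V$ consist of a regular grid of $\lfloor(m_2-1)^{1/r}\rfloor^r$ points of $Q$, corners included. Place all other tracks, among them track 1, at the origin. Assumption 3 holds for $V$. It also holds for the image of $V$ under either of the coordinatewise bi-Lipschitz maps $\varphi$ below, which send $Q$ to a cube inside the unit ball.

*Part (i).* Given three tracks $l_1,l_2,l_3$, a random user with mean response $F$ gives the ratings $y_1,y_2,y_3$ with probability

$$\mathbb E\prod_{i=1}^3\frac{1+y_iF(v_{l_i})}2.$$

If $F$ and $-F$ have the same law, this depends only on the second moments $\mathbb E[F(v_j)F(v_l)]$. It is therefore enough to match these moments between two symmetric priors.

In case (a), take zero offsets, so that $F(v)=g(\langle u,v\rangle)$ with $g(x)=\tanh(x/2)$. Let $\varphi(x):=g^{-1}(2g(x))$ and $v_l':=\varphi(v_l)$, coordinate by coordinate.

- In the first model, the tracks are $V$ and $u$ is uniform on $\{\pm e_1,\dots,\pm e_r\}$.
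- In the second, the tracks are $V'$, and $u$ has that law with probability $1/4$ and is $0$ otherwise.

Both models have second moments $r^{-1}\sum_ag((v_j)_a)\,g((v_l)_a)$.

In case (b), let $\varphi:=\sinh$ and again $v_l':=\varphi(v_l)$. In both models, with probability $1/2$, $u$ is uniform on the unit sphere and $f(x)=\frac12+\frac x4$. Otherwise $u$ is uniform on $\{\pm e_1,\dots,\pm e_r\}$, and:

- in the first model, with tracks $V$, the link is $f=\frac12+\frac14\varphi$;
- in the second, with tracks $V'$, the link is $f=\frac12+\frac14\varphi^{-1}$.

The spherical component ensures Assumption 4(b). Both models have second moments

$$\frac1{8r}\big(\langle v_j,v_l\rangle+\langle v'_j,v'_l\rangle\big).$$

In each case the two data laws coincide. Since $\varphi$ is not affine on $[-s,s]$ and the mesh of the grid tends to zero, $\operatorname{gap}(V,V')\ge c$. This proves (i).

*Part (ii).* Use the logistic link with zero offsets and users uniform on the unit sphere. This covers both cases. Obtain $V'$ by moving track 1 to $te_1$, where $t:=c\min(1,\sqrt{m_2/m_1})\le s$. The grid is unchanged, so Assumption 3 still holds. An affine function bounded by $\eta$ at the corners of $Q$ is bounded by $\eta$ at the origin, so $\operatorname{gap}(V,V')\ge t/2$.

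Only the ratings of track 1 change in law. Given the users, the Kullback-Leibler divergence between the two data laws is at most $Cm_1t^2/m_2$. For small $c$, Pinsker's inequality bounds their total variation distance by $1/10$, even when the users are revealed. ∎

### 3.3 Proof of Theorem 3

Let $f$ be the logistic function and $s=1/4$. Choose an irrational $\omega\in(0,s)$, and let the track factors take the three values $-s,s,\omega$. Since $f(-x)=1-f(x)$, the law of $N$ ratings by a random user $u$ is determined by the expectations of

$$\phi^\omega_{i,j}(u):=f(su)^if(\omega u)^j,\qquad0\le i,j\le N.$$

These functions are linearly independent on $[-1,1]$. Indeed, after clearing denominators, a nontrivial relation among them would be a nontrivial relation among the exponentials $e^{(is+j\omega)u}$, whose exponents are distinct. Their Gram matrix is therefore invertible. It remains invertible, with bounded inverse, for $\omega'$ near $\omega$.

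For such $\omega'$ we can thus choose coefficients $c_{i,j}$ so that $p:=\frac12+\sum c_{i,j}\phi^{\omega'}_{i,j}$ satisfies

$$\int_{-1}^1\phi^{\omega'}_{i,j}\,p=\frac12\int_{-1}^1\phi^\omega_{i,j}\qquad(0\le i,j\le N).$$

These coefficients tend to zero as $\omega'\to\omega$. Fix $\omega'\ne\omega$ in $(0,s)$ for which $p\ge1/4$. The equation with $i=j=0$ shows that $p$ is a probability density.

Users uniform on $[-1,1]$ with track values $(-s,s,\omega)$ now give the same data law as users of density $p$ with track values $(-s,s,\omega')$. Both priors have $\mathbb Eu^2\ge1/6$, and the gap is at least $|\omega-\omega'|/2$. Lemma 4 and the argument following it complete the proof. ∎

## Références

[1] A. Anandkumar, D. Hsu, and S. M. Kakade. A method of moments for mixture models and hidden Markov models. In *COLT*, 2012.

[2] E. B. Andersen. Asymptotic properties of conditional maximum-likelihood estimators. *J. Roy. Statist. Soc. Ser. B*, 32:283–301, 1970.

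[3] W. Blaschke and G. Bol. *Geometrie der Gewebe*. Springer, 1938.

[4] T. T. Cai and W.-X. Zhou. A max-norm constrained minimization approach to 1-bit matrix completion. *J. Mach. Learn. Res.*, 14:3619–3647, 2013.

[5] S. Cao, P. Liang, and G. Valiant. One-sided matrix completion from two observations per row. In *ICML*, 2023. arXiv:2306.04049.

[6] G. Chamberlain. Binary response models for panel data: identification and information. *Econometrica*, 78:159–168, 2010.

[7] M. Chen, I. Fernández-Val, and M. Weidner. Nonlinear factor models for network and panel data. *J. Econometrics*, 220:296–324, 2021.

[8] Y. Chen, X. Li, and S. Zhang. Structured latent factor analysis for large-scale data: identifiability, estimability, and their implications. *J. Amer. Statist. Assoc.*, 115:1756–1770, 2020.

[9] M. A. Davenport, Y. Plan, E. van den Berg, and M. Wootters. 1-bit matrix completion. *Inf. Inference*, 3:189–223, 2014.

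[10] C. Huang and Y. Gu. From good starts to optimal inference: generalized latent factor models with missing data. arXiv:2609.11740, 2026.

[11] O. Klopp, J. Lafond, É. Moulines, and J. Salmon. Adaptive multinomial matrix completion. *Electron. J. Stat.*, 9:2950–2975, 2015.

[12] J. Neyman and E. L. Scott. Consistent estimates based on partially consistent observations. *Econometrica*, 16:1–32, 1948.

[13] J. Salmon, J. Lafond, O. Klopp, and É. Moulines. Adaptive one-bit matrix completion.

[14] A. Singer and R. R. Coifman. Non-linear independent component analysis with diffusion maps. *Appl. Comput. Harmon. Anal.*, 25:226–239, 2008.

[15] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 12:389–434, 2012.

[16] H. Wendland. Local polynomial reproduction and moving least squares approximation. *IMA J. Numer. Anal.*, 21:285–300, 2001.

[17] D. R. Wilhelmsen. A Markov inequality in several dimensions. *J. Approx. Theory*, 11:216–220, 1974.

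[18] H. R. Zhang, Z. Zhang, H. L. Nguyen, and G. Lan. One-sided matrix completion from ultra-sparse samples. arXiv:2601.12213, 2026.
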